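# The Price of Variance Adaptivity in Infinite-Horizon MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zamir, Zurek and Chen recently obtained optimal variance-dependent regret bounds for infinite-horizon Markov decision processes (MDPs). With $S$ states, $A$ actions, a known bound $H$ on the bias span, bounded transition supports and failure probability $1/T$, their lower-order term is $HSA\log^2T$. The lower bound they give is $HSA$. We show that their upper bound is essentially the truth. Every algorithm with a guarantee of their form, whatever its polylogarithmic factors, suffers regret
$$\Omega\Big(HSA\log T\cdot\min\Big\{\frac{\log T}{\log\log T},\ A^{S/8}\Big\}\Big)$$
on an MDP whose optimal value has zero variance under every transition. A learner that is told the variance is zero needs only $O(HSA)$. We also show that the exponential threshold is real: one logarithm can be removed, and the best possible coefficient of the remaining one is $A^{\Theta(S)}$. The main construction is an MDP in which the same experiments must be repeated at exponentially many time scales.

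## 1 Introduction

We consider online reinforcement learning in a tabular MDP along a single trajectory of length $T$. Variance-dependent bounds for this problem aim to match the minimax rate on noisy instances while giving nearly constant regret on noiseless ones. On the latter the leading term vanishes, and the "lower-order" term is the entire regret.

Zamir et al. (2026a) proved such a bound for their algorithm FOCUS. With the logarithms of their proof displayed, it reads
$$\mathrm{Regret}(T)\le O\big(U\sqrt{SA\,\mathrm{Var}^\star}+\Gamma HSA\,U^2\big),\qquad U=\log(9S^2AT/\delta).\tag{1}$$
Here $\mathrm{Var}^\star$ is the cumulative variance of the optimal value along the trajectory, $\Gamma$ is the largest transition support, and $\delta$ is the failure probability. They also proved that an additive term of order $HSA$ is necessary.

One factor $U$ in the second term of (1) pays for confidence. The other comes from summing bonuses of order $1/n$ over all visits, and it looks like an artifact. For bandits a single logarithm suffices (Audibert et al., 2009), because the cost of testing an arm is dominated by the last doubling of its sample size. We show that this reasoning fails in MDPs, for every algorithm.

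| Result | Type | Lower-order term |
|---|---|---|
| FOCUS (Zamir et al., 2026a) | upper | $HSA\log^2T$ |
| Zamir et al. (2026a) | lower | $HSA$ |
| Theorem 3.1 | lower | $HSA\log T\cdot\min\{\log T/\log\log T,\ A^{S/8}\}$ |
| Theorem 3.3 | upper | $HS^3A^{S+1}\log T$ |
| Proposition 3.5 | upper, zero variance promised | $HSA$ |

**Table 1.** Lower-order terms up to constants, for $\Gamma\le3$, $\delta=1/T$, and $T$ at least a fixed polynomial in $HSA$.

### 1.1 Contributions

Our main result is a lower bound in which $H$, $S$, $A$, $\log(1/\delta)$ and $\log T/\log\log T$ all multiply. For $\delta=1/T$ and bounded $\Gamma$, it shows that the second term of (1) can be improved by at most a factor $\log\log T$, provided $S$ is at least of order $\log\log T$. When $T$ is polynomial in $S$, the hard MDP can be taken deterministic.

We then determine what it costs to remove a logarithm. A lower-order term $f(S,A)H\log T$ is achievable, and the best coefficient is $f(S,A)=A^{\Theta(S)}$. Thus the lower-order term can be polynomial in $S$ or linear in $\log T$, but not both.

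### 1.2 Related Work

**Variance-dependent regret.** Talebi and Maillard (2018) give variance-dependent upper and lower bounds for average-reward MDPs. Zanette and Brunskill (2019) and Zhou et al. (2023) treat episodic MDPs. The closest lower bounds are Theorems 3.8 and 3.9 of Zamir et al. (2026a). We borrow their device of hiding a rare transition to a rewarding state at a leaf of a tree. Their instances have one time scale, and their price of adaptivity comes from not knowing the span. In our results the span bound is known.

**Logarithmic factors.** In episodic MDPs, logarithms can be removed from the minimax rate for sufficiently many episodes (Zamir et al., 2026b). Under bounded total reward, dependence on the episode length can be traded for a polynomial in $S$ and $A$ (Zhang et al., 2022; Zhou et al., 2026). The corresponding trade here is exponential. Salomon and Audibert (2011) show that anytime bandit policies cannot in general have logarithmic regret with polynomially small failure probability. That obstruction disappears when $T$ is known, whereas ours does not.

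**Techniques.** Our construction was suggested by the recursion of Allamigeon et al. (2018), in which alternating minima and maxima double the number of pieces of a tropical central path. We give an exact multiway analogue inside an MDP. Our upper bound treats policies as arms, as do Azar et al. (2013), and uses a self-bounding variance argument like that of Zamir et al. (2026a).

## 2 Preliminaries

**MDP Basics.** An MDP has $S$ states, $A$ actions, known rewards $r(s,a)\in[0,1]$ and unknown transition rows $P_{s,a}$, each supported on at most $\Gamma$ states. All our MDPs are weakly communicating. Hence the optimal gain $\rho^\star$ is a scalar, and the optimal bias satisfies
$$\rho^\star+h^\star(s)=\max_a\{r(s,a)+P_{s,a}h^\star\}.$$
Let $V^\star_\gamma$ be the optimal discounted value, $\|\cdot\|_{\rm sp}$ the span, and $\mathbb V(p,v)$ the variance of $v$ under $p$. We use two known facts (Wei et al., 2020; Zurek and Chen, 2025, Lemma 6):
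$$\|V^\star_\gamma\|_{\rm sp}\le2\|h^\star\|_{\rm sp},\qquad \|\rho^\star-(1-\gamma)V^\star_\gamma\|_\infty\le(1-\gamma)\|V^\star_\gamma\|_{\rm sp}.\tag{2}$$

**Online RL and Regrets.** Define
$$\mathrm{Regret}(T)=\sum_{t=1}^T\big(\rho^\star-r(s_t,a_t)\big),\qquad \mathrm{Var}^\star=\sum_{t=1}^T\mathbb V(P_{s_t,a_t},V^\star_\gamma),$$
where $\gamma=1-1/T$ unless stated otherwise. The $\gamma$-regret replaces $\rho^\star$ by $(1-\gamma)V^\star_\gamma(s_t)$. By (2), the two regrets differ by at most $2\|h^\star\|_{\rm sp}$ when $\gamma\ge1-1/T$.

Suppose $H\ge\max\{1,\|h^\star\|_{\rm sp}\}$. FOCUS with clipping parameter $2H$, discount $1-1/T$ and any run time at most $T$ satisfies (1) with probability $1-\delta$. This follows from Theorem 3.3 of Zamir et al. (2026a), in the form displayed at the end of their Appendix D.

**Variance Adaptivity.** For $H\ge1$, let $\mathcal M$ be the class of weakly communicating MDPs with $S$ states, $A$ actions, $\|h^\star\|_{\rm sp}\le H$ and $\Gamma\le3$. Algorithms may be randomized and may depend on $S,A,H,T,\delta$ and $r$. An algorithm is *$(\beta,\delta)$-adaptive* if, on every MDP in $\mathcal M$, with probability at least $1-\delta$,
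$$\mathrm{Regret}(T)\le\beta\big(\sqrt{SA\,\mathrm{Var}^\star}+HSA\big).\tag{3}$$
For example, FOCUS is $(O(U^2),\delta)$-adaptive. An MDP has *zero variance* if $h^\star$ and every $V^\star_\gamma$ are constant on the support of each $P_{s,a}$.

## 3 Main Results

### 3.1 Lower Bound for Variance-Adaptive Algorithms

**Theorem 3.1 (Price of Variance Adaptivity).** *There are universal constants $c,C>0$ with the following property. Let $S\ge32$, $A\ge2$, $H\ge1$, $\delta\le1/256$, $\beta\ge\log(1/\delta)$ and $T\ge(\beta HSA)^C$.*

*(a) There is a zero-variance MDP in $\mathcal M$ on which every $(\beta,\delta)$-adaptive algorithm satisfies, with probability at least $1/2$,*
$$\mathrm{Regret}(T)\ge c\,HSA\log(1/\delta)\,\min\Big\{\frac{\log T}{\log\beta},\ A^{S/8}\Big\}.$$

*(b) If also $S\ge\beta^C$, the same holds for a deterministic MDP, with the minimum replaced by $\log S/\log\beta$.*

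The proof is in Appendix A. It also applies if $\mathrm{Var}^\star$ is defined using $h^\star$, and to the $\gamma$-regret for any $\gamma\ge1-1/T$. The hard MDP depends on the parameters, including $T$, but not on the algorithm. Regret on it is nonnegative, so half the stated bound holds in expectation.

Substituting $\delta=1/T$ and $\beta=(\log T)^a$ gives the following.

**Corollary 3.2 (Near-Optimality of FOCUS).** *Fix $a\ge1$, and let $S\ge32$ and $A\ge2$. Suppose $T\ge(HSA)^{2C}$ is sufficiently large in terms of $a$, and $A^{S/8}\ge\log T$. On some zero-variance MDP in $\mathcal M$, every $((\log T)^a,1/T)$-adaptive algorithm has regret at least*
$$\frac ca\cdot\frac{HSA\log^2T}{\log\log T}$$
*with probability at least $1/2$. On the same MDP, FOCUS has regret $O(HSA\log^2T)$ with probability at least $1-1/T$.*

If $T$ is also bounded by a fixed power of $S$, part (b) gives this comparison, up to constants, on a deterministic MDP.

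### 3.2 The Cost of Removing a Logarithm

The factor $\log T/\log\beta$ in Theorem 3.1 stops growing once it is exponential in $S$. The next result shows that it has to.

**Theorem 3.3 (Lower-Order Term with One Logarithm).** *Let $T\ge2$, $H\ge1$ and $\delta\in(0,1)$. There is an algorithm that, on every weakly communicating MDP with $\|h^\star\|_{\rm sp}\le H$, satisfies with probability at least $1-2\delta$*
$$\mathrm{Regret}(T)\le O\big(U^{3/2}\sqrt{SA\,\mathrm{Var}^\star}+S^3A^{S+1}HU\big).$$

The algorithm, which is not computationally efficient, is analyzed in Appendix B. Together, the two theorems determine the cost of a single logarithm.

**Corollary 3.4 (Exponential Coefficient).** *Fix $S\ge32$ and $A\ge2$. Call $f$ achievable if there are numbers $\Lambda,a\ge0$ such that, for all $H\ge1$ and $T\ge2$, some algorithm guarantees on $\mathcal M$, with probability at least $1-1/T$,*
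$$\mathrm{Regret}(T)\le\Lambda(\log T)^a\sqrt{\mathrm{Var}^\star}+fH\log T.$$
*Every achievable $f$ is at least $cSA\cdot A^{S/8}$, and some $f=O(S^3A^{S+1}\log(SA))$ is achievable.*

*Proof.* The second claim is Theorem 3.3 with $\delta=1/(2T)$. For the first, take $H=1$ and $T$ large. The algorithm is then $((\log T)^{a+2},1/T)$-adaptive, and the minimum in Theorem 3.1(a) equals $A^{S/8}$. On the hard MDP, $\mathrm{Var}^\star=0$, so with positive probability
$$cSA\cdot A^{S/8}\log T\le\mathrm{Regret}(T)\le f\log T.\qquad\square$$

### 3.3 Comparison with Known Zero Variance

Both logarithms are a cost of adaptivity, since neither is needed when zero variance is promised.

**Proposition 3.5 (Known Zero Variance).** *There is an algorithm whose regret on every weakly communicating zero-variance MDP with $\|h^\star\|_{\rm sp}\le H$ is almost surely at most $(H+1)(SA+S)$, for all $T$.*

The proof is in Appendix C.

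## 4 Technical Highlights

### 4.1 Proof Sketch for Theorem 3.1

The hard MDP has order $SA$ special state-action pairs, called *doors*, which do nothing. The learner can reach them by several routes. Route $k$ loses reward $\eta\lambda^{-k}$ and takes about $\ell\lambda^k$ steps. Here $\eta$ is tiny, $\ell$ is a time unit, and $\lambda$ is a large multiple of $\beta$.

For each $k$ there are alternative MDPs in which one door opens with probability $p_k\approx\eta\lambda^{-k}/H$. It leads to a region whose gain is higher by $\eta\lambda^{-2k}/\ell$. Route $k$ keeps the bias span of these alternatives below $H$. Their cumulative variance is small, so (3) allows little regret on them.

Excluding these alternatives takes about $SA\log(1/\delta)/p_k$ trips. By route $k$, this costs $HSA\log(1/\delta)$. Route $k+1$ is cheaper, but it is so slow that the learner would violate (3) if an alternative were true. Trips made for smaller $k$ supply only a $1/\lambda$ fraction of those needed. The learner therefore pays the full cost once per route.

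### 4.2 Exponentially Many Routes

One state per route would give only $S$ routes. To obtain more, charge $x$ per time step, so that route $i$ has total charge
$$\psi(i)=\lambda^{-i}+x\ell\lambda^i.$$
Any value of $\psi$ between two indices is a nonnegative combination of its values at those indices. The weights sum to at most one and depend only on the distances, not on the location or on $x$.

Suppose one state offers the even points of a grid of routes and another offers the odd points. By convexity, the best even point and the best odd point are adjacent. A single random action leading to these two states therefore creates a new route in *every* grid interval. Two new states refine the whole grid by a factor $2A-1$.

### 4.3 Why Separate Data Save a Logarithm

The algorithm of Theorem 3.3 keeps separate data for each deterministic policy. All regret from one policy can then be bounded using the optimistic value function from its *last* selection, as for a bandit arm. This avoids the sum over doublings, at the price of a sum over $A^S$ policies.

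## 5 Conclusion

For bounded supports and failure probability $1/T$, the lower-order term of FOCUS is optimal within a factor $\log\log T$, from polynomial horizons up to horizons doubly exponential in $S$. That last factor and the constant in the exponent of $A^{\Theta(S)}$ remain open. Our lower bound assumes a high-probability guarantee, and it does not address whether the factor $\Gamma$ in (1) is needed.

## Appendix A. Proof of Theorem 3.1

Throughout, $\lambda=\lceil2\cdot10^4\beta\rceil$. Since $\beta>5$, we have $\lambda\le\beta^8$.

### A.1 Networks

A *network* is a set of states with $A$ actions each, together with:

- transitions within the set, each supported on at most three states;
- costs $\kappa(s,a)\in[0,1]$, with a zero-cost action at every state;
- an entry state $o$ and $M$ *doors*, which are state-action pairs leading surely to $o$.

Let $D\ge1$ bound the expected time needed to travel between any two states without using doors.

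At *price* $x>0$, each step is charged $\kappa(s,a)+x$. Let $F(x)$ be the least expected charge from $o$ up to and including the first use of a door. Let $F_e(x)$ be the same quantity for a specified door $e$. The network has *$K$ scales with time unit $\ell\ge1$* if, for all $x>0$ and all $e$,
$$\Psi(x)\le F(x)\le F_e(x)\le\Psi(x)+\ell x,\qquad \Psi(x)=\min_{i\in\{0,\dots,K\}}\big(\lambda^{-i}+x\ell\lambda^i\big).\tag{4}$$

Put $x_k=\lambda^{-2k}/\ell$. For $1\le k\le K$, (4) implies
$$F_e(x_k)\le3\lambda^{-k},\qquad F(x_k/\lambda)\ge\lambda^{-k}.\tag{5}$$
For the first inequality take $i=k$. For the second, use the first summand when $i\le k$ and the second summand when $i\ge k+1$.

**Lemma A.1.** *Suppose a network has at most $S-2$ states, $M\ge SA/16$ doors and $K\ge1$ scales, and that*
$$HM\ell D\lambda^{2K+1}\log(1/\delta)\le\sqrt T.\tag{6}$$
*Then there is a zero-variance MDP $P_0\in\mathcal M$, deterministic if the network is, on which every $(\beta,\delta)$-adaptive algorithm has regret at least $KHM\log(1/\delta)/768$ with probability at least $1/2$.*

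### A.2 Proof of Lemma A.1

Set
$$L=\tfrac18\log(1/\delta)\ge\log2,\qquad X=\frac{HML}{6},\qquad \eta=\frac1{8D\sqrt T},\qquad \xi=\frac1{8H^2T}.$$
Set $n_0=0$, and for $1\le k\le K$ set
$$\varepsilon_k=\eta x_k,\qquad p_k=\frac{6\eta\lambda^{-k}}H,\qquad n_k=\Big\lfloor\frac{X\lambda^k}\eta\Big\rfloor=\Big\lfloor\frac{ML}{p_k}\Big\rfloor,\qquad t_k=\Big\lfloor\frac{\lambda X}{8\varepsilon_k}\Big\rfloor.$$
We have $p_k\le1/2$ and $X\ge1/10$. Condition (6) gives $t_k\le T$ and $2\eta D\le X/100$.

**Step 1: The MDPs.** Start at $o$, and give network pairs the reward $\frac12-\eta\kappa(s,a)$. Add states $g_0$ and $g_1$, with rewards $\frac12$ and $\frac12+\eta$ under all actions. Pad to $S$ states with states that are never entered, have reward $\frac12$, and lead to $o$. All the MDPs below share these rewards.

In $P_0$, both $g_0$ and $g_1$ lead to $o$. This MDP is weakly communicating, and every transition lands in the network. Since each network state has a zero-cost action, $\rho^\star=\frac12$, and $h^\star$ and $V^\star_\gamma$ are constant on the network. Hence $P_0$ has zero variance and bias span $\eta$. Its regret is $\eta\sum_t\kappa(s_t,a_t)$.

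For a scale $k$ and a door $e$, the MDP $P_{k,e}$ differs in two ways:

- Door $e$ leads to $g_0$ with probability $p_k$, and otherwise to $o$.
- Every action at $g_0$ or $g_1$ leads to $o$ with probability $\xi$, to $g_1$ with probability $x_k$, and otherwise to $g_0$.

This MDP is weakly communicating and has $\Gamma\le3$.

**Step 2: Span and variance in $P_{k,e}$.** All rewards lie in an interval of length $2\eta$. For network states $s,s'$, traveling from $s$ to $s'$ gives
$$h^\star(s)\ge h^\star(s')-2\eta D,\qquad V^\star_\gamma(s)\ge V^\star_\gamma(s')-2\eta D.\tag{7}$$
The first inequality follows from the optimality equation. For the second, shift the rewards into $[0,2\eta]$, so that values lie in $[0,2\eta/(1-\gamma)]$, and use $\mathbb E\gamma^\tau\ge1-(1-\gamma)\mathbb E\tau$ for the travel time $\tau$.

Each transition enters $g_1$ with probability at most $x_k$, so $\rho^\star\le\frac12+\varepsilon_k$. Since $h^\star(g_1)=h^\star(g_0)+\eta$, the optimality equation at $g_0$ reads
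$$\rho^\star=\tfrac12+\varepsilon_k-\xi\big(h^\star(g_0)-h^\star(o)\big).\tag{8}$$
Therefore $h^\star(g_0)\ge h^\star(o)$.

From $o$, repeat an optimal trip to door $e$ at price $x_k$ until $g_0$ is reached. The expected number of trips is $1/p_k$, and each step satisfies $\rho^\star-r\le\eta(\kappa+x_k)$. By Wald's identity and (5),
$$h^\star(g_0)-h^\star(o)\le3\eta\lambda^{-k}/p_k=H/2.$$
Padding states have bias within $\eta$ of $h^\star(o)$. With (7), this yields $\|h^\star\|_{\rm sp}\le H/2+4\eta D\le H$, so $P_{k,e}\in\mathcal M$. Also, (8) gives $\rho^\star\ge\frac12+\varepsilon_k-\xi H$.

By (2) and (7), the one-step variance of $V^\star_\gamma$ or $h^\star$ is at most:

- $4H^2p_k$ at door $e$;
- $(2\eta D)^2\le1/T$ at the other network pairs;
- $\eta^2+4H^2\xi\le1/T$ at $g_0$ and $g_1$.

Writing $N_e(t)$ for the number of uses of $e$ in the first $t$ steps, we obtain
$$\mathrm{Var}^\star\le1+4H^2p_kN_e(T).\tag{9}$$

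**Step 3: The learner must meet every deadline.** Let $N(t)=\sum_eN_e(t)$. We claim that, under $P_0$,
$$\mathbb P_0\big(N(t_k)\ge n_k\big)\ge3/4\qquad(1\le k\le K).\tag{10}$$

Suppose this fails for some $k$. When $N(t_k)<n_k$, at least half the doors have $N_e(t_k)\le2L/p_k$. So for some door $e$, this last event has $\mathbb P_0$-probability greater than $1/8$.

Let $\mathcal E$ be the event that $N_e(t_k)\le2L/p_k$ and the first $t_k$ transitions stay in the network. On such histories, the likelihood ratio of $P_{k,e}$ to $P_0$ is $(1-p_k)^{N_e(t_k)}\ge\exp(-4L)$. Thus
$$\mathbb P_{k,e}(\mathcal E)>\sqrt\delta/8.$$

Work under $P_{k,e}$, conditionally on $\mathcal E$. The number of later openings of door $e$ is at most one plus the number of returns from $\{g_0,g_1\}$ to $o$. Taking expectations,
$$p_k\,\mathbb E\big[N_e(T)-N_e(t_k)\mid\mathcal E\big]\le1+\xi T\le2.$$
By Markov's inequality and (9), with conditional probability at least $3/4$,
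$$\mathrm{Var}^\star\le1+4H^2(2L+8)\le100H^2L^2.$$
In that case the right side of (3) is at most $12\beta HSAL$.

The number of visits to $g_1$ is conditionally dominated by a $\mathrm{Binomial}(T-t_k,x_k)$ variable. By Chebyshev's inequality, it is at most $x_k(T-t_k)+2\sqrt T$ with conditional probability at least $3/4$. In that case
$$\mathrm{Regret}(T)\ge\varepsilon_kt_k-\xi HT-2\eta\sqrt T\ge\lambda X/8-1\ge26\beta HSAL-1.$$

Both events occur with conditional probability at least $1/2$. Hence (3) fails on $P_{k,e}$ with probability greater than $\sqrt\delta/16\ge\delta$, a contradiction. This proves (10).

The violation exceeds $2H$, so this step also applies to the $\gamma$-regret with $\gamma\ge1-1/T$. On $P_0$ the two regrets coincide.

**Step 4: Each deadline has a separate cost.** Work under $P_0$ and let $y=KX/16$. Suppose that $\mathbb P_0(\mathrm{Regret}(T)<y)>1/2$. Define
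$$I_k=\{t\le t_k:\ n_{k-1}\le N(t-1)<n_k,\ \ \mathrm{Regret}(t-1)<y\}.$$
Both $N(t)$ and $\mathrm{Regret}(t)$ are nondecreasing, so the $I_k$ are disjoint intervals. Whether $t\in I_k$ is determined before step $t$. The total regret on their union is at most $y+\eta$.

Fix $k$ and put $x=x_k/\lambda$. Let $\Phi(s)$ be the least expected charge at price $x$ from $s$ through the next use of a door. Then $\Phi(o)\ge\lambda^{-k}$ by (5), and $\|\Phi\|_{\rm sp}\le(1+x)D\le2D$. Since doors lead to $o$, the Bellman inequalities for $\Phi$ can be written as
$$\kappa(s,a)+x+P_{s,a}\Phi-\Phi(s)\ge\Phi(o)\,\mathbb I\{(s,a)\text{ is a door}\}.$$
Sum over $t\in I_k$ and take expectations. We may replace $P_{s_t,a_t}\Phi$ by $\Phi(s_{t+1})$, after which the $\Phi$ terms on the left telescope to at most $2D$.

By (10) and our supposition, with probability at least $1/4$ the interval $I_k$ contains $n_k-n_{k-1}\ge0.9X\lambda^k/\eta$ door uses. Multiplying by $\eta$ and using $\eta xt_k\le X/8$, we get
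$$\mathbb E\sum_{t\in I_k}\eta\kappa(s_t,a_t)\ge\frac{0.9X}4-\frac X8-2\eta D\ge0.09X.$$
Summing over $k$ gives $0.09KX\le KX/16+\eta$, which is false because $\eta\le X/100$. Hence $\mathbb P_0(\mathrm{Regret}(T)\ge y)\ge1/2$, and $y=KHM\log(1/\delta)/768$. $\square$

### A.3 Two Networks

Both networks end in a balanced binary tree with $m=\lfloor S/4\rfloor$ leaves and $2m-1$ nodes. At an internal node, two actions lead to the children and the rest lead to $o$. At a leaf, all actions lead to $o$, and $A-1$ of them are doors. All costs in the tree are zero. Thus $M=m(A-1)\ge SA/16$.

**The corridor.** Let $\ell=\lceil\log_2S\rceil$, and take states $o=z_1,\dots,z_n$ with $n=\ell\lambda^K$. Action 1 advances along the corridor, returning to $o$ from $z_n$. At $z_{\ell\lambda^i}$, for $0\le i\le K$, action 2 leads to the root of the tree at cost $\lambda^{-i}$. All other actions lead to $o$, and all other costs are zero.

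The least charge for reaching the root is $\Psi(x)$, and any door can then be used within $\ell$ steps. So this deterministic network satisfies (4), with $D=S$.

**The ladder.** Let $K=B_1\cdots B_d$ with integers $1\le B_j\le2A-1$. Put $b_0=K$ and $b_j=b_{j-1}/B_j$, so that $b_d=1$. Let $\ell=S$. Besides the tree, the states are $o$, $o'$ and $E_j,O_j$ for $0\le j\le d$.

- At $o$, one action leads to $o'$ and the others stay at $o$.
- At $o'$, one action leads to $E_d$ and the others to $O_d$.
- At $E_0$, every action costs $1/\ell$. It leads to the root with probability $1/\ell$ and otherwise stays.
- At $O_0$, every action costs $\lambda^{-2K}/\ell$. It leads to the root with probability $\lambda^{-K}/\ell$ and otherwise stays.

For level $j\ge1$, write $b=b_{j-1}$ and $\omega(u)=\lambda^u-\lambda^{-u}$. For each $a\in\{0,\dots,B_j\}$, put $u=ab_j$ and define a move that leads
$$\text{to }E_{j-1}\text{ with probability }\frac{\omega(b-u)}{\omega(b)},\qquad\text{to }O_{j-1}\text{ with probability }\frac{\omega(u)}{\omega(b)},$$
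and otherwise to the root. The two probabilities sum to at most one, because $\omega$ is convex on $[0,\infty)$ and $\omega(0)=0$.

Assign the moves with even $a$ to $E_j$ and those with odd $a$ to $O_j$. Each state receives between $1$ and $A$ moves, which we duplicate to fill its action set. For now, all costs outside $E_0$ and $O_0$ are zero.

**Lemma A.2.** *Let $x\ge0$ and $\psi(i)=\lambda^{-i}+x\ell\lambda^i$. Count only the charges incurred at $E_0$ and $O_0$. The least expected charge for reaching the root from $E_j$ is the minimum of $\psi$ over the even multiples of $b_j$ in $[0,K]$. From $O_j$, it is the minimum over the odd multiples.*

*Proof.* For $j=0$, the geometric waiting times give $\psi(0)$ and $\psi(K)$.

For the induction step, direct expansion shows that each of $\lambda^i$ and $\lambda^{-i}$, and hence $\psi$, satisfies
$$\frac{\omega(b-u)}{\omega(b)}\,\psi(i)+\frac{\omega(u)}{\omega(b)}\,\psi(i\pm b)=\psi(i\pm u).\tag{11}$$
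Let $J_u=\{i\in\{0,\dots,K\}:i\equiv\pm u\pmod{2b}\}$. We claim that the move with offset $u$ has value $\min_{J_u}\psi$.

Since $b$ divides $K$, each point of $J_u$ lies between adjacent multiples of $b$ in $[0,K]$, at distance $u$ from the even one. By (11) and the induction hypothesis, the value is at most $\min_{J_u}\psi$.

Conversely, the sequence $\psi(0),\psi(b),\dots,\psi(K)$ is convex. Its minimizers over even and over odd multiples of $b$ can therefore be chosen adjacent. By (11), the value equals $\psi$ at a point of $J_u$. This proves the claim.

Finally, the union of $J_{ab_j}$ over even $a\in\{0,\dots,B_j\}$ is the set of even multiples of $b_j$ in $[0,K]$. The union over odd $a$ is the set of odd multiples. $\square$

Since $b_d=1$, the corresponding value at $o'$ is $\Psi(x)$. A direct trip from $o$ to a door visits each state other than $E_0,O_0$ at most once. Those steps add at most $Sx=\ell x$, which proves (4).

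From any state, $o$ can be reached without doors in expected time at most $S+\ell\lambda^K$. The moves $a=0$ and $a=B_j$ are deterministic, so every state can be reached from $o$ in expected time at most $S+\ell$. We may take $D=4S\lambda^K$.

It remains to give each state a zero-cost action, which we do by potential shaping (Ng et al., 1999). For $s\in\{o',E_j,O_j\}$, let $\phi(s)$ be the least expected cost of reaching the root. Put $\phi=0$ at $o$ and on the tree. Lemma A.2 with $x=0$ shows that $\phi\in[0,1]$. Replace the costs by
$$\kappa(s,a)+P_{s,a}\phi-\phi(s).$$
By the Bellman equation for $\phi$, the new costs vanish at $E_0$ and $O_0$, lie in $[0,1]$ elsewhere, and vanish for at least one action at each state. A trip starts and ends at $o$, so the added terms have expected sum zero whenever its expected duration is finite. Hence $F$ and $F_e$ are unchanged.

### A.4 Choice of Parameters

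Take $C=160$. In both networks, $M\le SA$, $\ell\le S$ and $D\le4S\lambda^K$. Since $4\log(1/\delta)\le\lambda$, the left side of (6) is at most
$$HS^3A\lambda^{3K+2}\le(HSA)^3\beta^{40K}\le T^{1/4}\beta^{40K}.$$
So (6) holds whenever $\beta^{40K}\le T^{1/4}$.

For part (a), use the ladder with $d=\lceil S/8\rceil$. It has $2m+2d+3\le S-2$ states. Let
$$K_0=\Big\lfloor\min\Big\{\frac{\log T}{160\log\beta},\ A^{S/8}\Big\}\Big\rfloor\ge1.$$
Let $Q$ be the largest power of $2A-1$ not exceeding $K_0$, and set $K=Q\lfloor K_0/Q\rfloor\in[K_0/2,K_0]$. Since $K_0<(2A-1)^d$, this $K$ is a product of $d$ integers in $[1,2A-1]$. Lemma A.1 gives (a).

For part (b), use the corridor with $K=\lfloor\log S/(16\log\beta)\rfloor\ge1$. Then $\lambda^K\le\sqrt S$ and $S\ge5^{160}$, so the corridor and tree together have at most $S-2$ states. Also $\beta^{40K}\le S^{5/2}\le T^{1/4}$. Lemma A.1 gives (b). $\square$

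## Appendix B. Proof of Theorem 3.3

Let $W=2SU$ and $\Delta(p,q)=\|\sqrt p-\sqrt q\|_2$. For any function $v$,
$$|(q-p)v|\le2\Delta(p,q)\sqrt{\mathbb V(p,v)}+\|v\|_{\rm sp}\,\Delta(p,q)^2.\tag{12}$$
To see this, center $v$ under $p$, write $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$, and apply Cauchy–Schwarz.

**Algorithm.** For each deterministic stationary policy $\pi$, keep counts $N_\pi(s)$ and empirical rows $\widehat P_{\pi,s}$, using only the steps at which $\pi$ was the selected policy.

At the start of each *run*, choose $\pi$, $\rho\le1$, $V\in[0,H]^S$ and distributions $(q_s)$ that maximize $\rho$ subject to
$$N_\pi(s)\,\Delta(q_s,\widehat P_{\pi,s})^2\le W,\qquad \rho+V(s)\le r(s,\pi(s))+q_sV\qquad\text{for all }s.$$
The first constraint is void when $N_\pi(s)=0$. Follow $\pi$ until the count just incremented belongs to $\{1,2,4,\dots\}$.

After every step, compute for the current $\pi$ and $\rho$
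$$G_\pi=\sum_sN_\pi(s)\big(\rho-r(s,\pi(s))\big).$$
If $G_\pi>\theta:=2C_0\sqrt{SA}\,SHW$, run FOCUS for the remaining time, with discount $1-1/T$ and clipping parameter $2H$. Here $C_0$ is the universal constant in (13) below.

**Step 1: Optimism.** For the empirical distribution $\widehat p$ of $n$ samples from $p$, the method of types gives
$$\mathbb P\big(n\,\mathrm{KL}(\widehat p\,\|\,p)>W\big)\le(n+1)^Se^{-W}.$$
Also $\Delta^2\le\mathrm{KL}$. Take a union bound over policies, states and $n\le T$. With probability at least $1-\delta$, the true rows always satisfy the first constraint. We work on this event. A Blackwell-optimal policy is then feasible with $\rho^\star$ and $h^\star-\min h^\star$, so every run has $\rho\ge\rho^\star$.

**Step 2: Regret of one policy.** We claim that whenever $G_\pi$ is computed,
$$G_\pi\le C_0\big(\sqrt{SW\,\mathrm{Var}^\star}+SHW\big).\tag{13}$$

Write $n_s$ and $\bar P_s$ for the current counts and empirical rows of $\pi$, and let $P_s=P_{s,\pi(s)}$. Sums below range over states with $n_s>0$. During a run, each count at most doubles or rises from $0$ to $1$. By the triangle inequality, the pairwise distances between $q_s$, $\bar P_s$ and $P_s$ are at most $4\sqrt{W/n_s}$.

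The policy has had at most $S(1+\log_2T)+1\le W$ runs. Telescoping within each run gives, for any function $z$,
$$\sum_sn_s\big(\bar P_sz-z(s)\big)\le W\|z\|_{\rm sp}.\tag{14}$$

Let $v$ be $V^\star_\gamma$ shifted by a constant so that $w=V-v$ lies in $[0,3H]$. Define
$$Y=\sum_sn_s|(q_s-\bar P_s)w|,\qquad Z=\sum_sn_s\big(|(q_s-P_s)v|+|(\bar P_s-P_s)v|\big),\qquad \Sigma=\sum_sn_s\mathbb V(\bar P_s,w).$$
The second constraint and (14) give $G_\pi\le HW+Y+Z$. By (12) and Cauchy–Schwarz,
$$Z\le16\sqrt{SW\,\mathrm{Var}^\star}+64SHW,\qquad Y\le8\sqrt{SW\Sigma}+48SHW\le\frac\Sigma{12H}+240SHW.$$

By (2) and the discounted Bellman equation,
$$v(s)\ge r(s,\pi(s))-\rho^\star+P_sv-2H/T.$$
Subtract this from the constraint on $V$ and use $\rho\ge\rho^\star$ to get
$$w(s)-\bar P_sw\le|(q_s-\bar P_s)w|+|(q_s-P_s)v|+2H/T.$$
Applying (14) to $w^2$, we obtain
$$\Sigma=\sum_sn_s\big(\bar P_sw^2-w(s)^2\big)+\sum_sn_s\big(w(s)^2-(\bar P_sw)^2\big)\le9H^2W+6H(Y+Z+2H).$$
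Thus $Y\le(Y+Z)/2+O(SHW)$, so $Y\le Z+O(SHW)$. This proves (13).

**Step 3: Combining the two phases.** Since $\rho\ge\rho^\star$, the quantity $G_\pi$ bounds the total regret incurred so far under $\pi$. The regret before any switch to FOCUS is therefore at most
$$A^S\theta+1=O(S^3A^{S+1}HU).$$

If a switch occurs, (13) and $G_\pi>\theta$ imply $\mathrm{Var}^\star\ge S^2AH^2W\ge S^3AH^2U$. Hence
$$\Gamma HSAU^2\le S^2AHU^2\le U^{3/2}\sqrt{SA\,\mathrm{Var}^\star}.$$
Conditionally on the history at the switch, (1) holds for the remaining steps with probability at least $1-\delta$. Their regret is then $O(U^{3/2}\sqrt{SA\,\mathrm{Var}^\star})$. $\square$

## Appendix C. Proof of Proposition 3.5

Maintain the finest partition of the states in which all observed successors of any one state-action pair lie in the same class. By zero variance, $h^\star$ is constant on each class.

At the start of each run, choose a deterministic policy $\pi$, a number $\rho\le1$, and $V\in[0,H]^S$ constant on classes. Choose them to maximize $\rho$ subject to
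$$\rho+V(s)\le r(s,\pi(s))+V(s')$$
for every state $s$ and every observed successor $s'$ of $(s,\pi(s))$. A Blackwell-optimal policy is feasible with $\rho^\star$ and $h^\star-\min h^\star$, so $\rho\ge\rho^\star$.

Follow $\pi$ until a pair is played for the first time or two classes merge. There are at most $SA+S-1$ such steps, and hence at most $SA+S$ runs.

At every other step, $s_{t+1}$ lies in the class of the earlier successors of $(s_t,a_t)$, so
$$\rho^\star-r(s_t,a_t)\le V(s_{t+1})-V(s_t).$$
These terms telescope to at most $H$ within a run, and the step that ends the run contributes at most $1$. $\square$
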